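\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cov}{\mathrm{cov}(\mathcal{N})}
\newcommand{\pure}{\mathrm{pure}}
\newcommand{\RAT}{\mathbf{RAT}}
\newcommand{\br}{\mathit{br}}
\newcommand{\hT}{\widehat{T}}

\title{Epistemic Analysis of Strategic Games on Complete Metric Spaces with Countably Additive Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt proved that, for monotonic notions of rationality, common knowledge of rationality is characterized by transfinite elimination of strategies. We extend his theorem to models in which the players also hold countably additive beliefs about the states. The strategy sets are complete metric spaces of any size, and beliefs have separable support. For all monotonic notions the characterization persists if mixed strategies are eliminated in place of pure ones. Apt's theorem is contained in the discrete case.

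We then determine when it suffices to eliminate pure strategies that are never best responses. It suffices in all games with bounded continuous payoffs on spaces of density at most an infinite cardinal $\kappa$ iff $\kappa$ null sets cannot cover the real line. It suffices in all games with bounded Borel payoffs on Polish spaces iff every $\Delta^1_2$ set is Lebesgue measurable. Sufficiency for Borel games was previously known under $\Pi^1_3$ determinacy. Our proof covers all $\Sigma^1_2$ relations between strategies and conjectures, and answers two questions of Zoble.
\end{abstract}

\section{Introduction}

A basic task of epistemic game theory is to identify the strategies that can be played when rationality is commonly known. In finite games these are the rationalizable strategies of \cite{Ber84,Pea84}, see \cite{BD87,TW88}. In infinite games the elimination process that computes them may need transfinitely many rounds \cite{Lip94}.

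Apt \cite[Theorem 1]{Apt07} gave an answer for all games and all monotonic notions of rationality: common knowledge of rationality, true common belief of rationality and transfinite elimination select the same joint strategies. The theorem was developed further in \cite{AZ10}, and related results appear in \cite{CLL07,CLQ16}. Apt's models have possibility correspondences but no probabilities. A strategy counts as a best response if \emph{some} conjecture supports it. This conjecture is not part of the state, so the opponents need not hold probabilistic beliefs about it.

Less is known when the states do specify countably additive beliefs. For Polish strategy spaces and bounded payoffs, Arieli \cite{Ari10} treated continuous games. Zoble \cite{Zob26a} treated two-player games with Baire class one payoffs on $\sigma$-compact spaces, and more generally analytic relations between strategies and conjectures. For Borel payoffs the best response relation is coanalytic, and there he assumed $\Pi^1_3$ determinacy. In \cite{Zob26b} he showed that the characterization for all coanalytic relations implies that all $\Delta^1_2$ sets are Lebesgue measurable. He left open what its consistency strength is, and whether it follows from analytic determinacy.

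In this paper we add countably additive beliefs to Apt's models. The strategy sets are complete metric spaces of any size and all measures have separable support. A player's notion of rationality may refer both to the strategies he considers possible and to his probabilistic conjecture. If it is monotonic in the former, then by Theorem \ref{thm:mixed} three conditions on a strategy are equivalent:
\begin{itemize}
\item it can be played under common knowledge of rationality,
\item it can be played under true common belief of rationality,
\item it survives a transfinite elimination of \emph{mixed} strategies.
\end{itemize}
No definability assumption and no axiom beyond ZFC is needed. Apt's theorem follows by taking the discrete metric.

Theorem \ref{thm:pure} gives two conditions under which it is enough to eliminate \emph{pure} strategies. Both are sharp, already for best responses.
\begin{itemize}
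\item Let $\kappa$ be infinite. Pure elimination is enough in all games with bounded continuous payoffs on spaces of density at most $\kappa$ iff $\kappa<\cov$, the least number of null sets that cover the real line (Theorem \ref{thm:cont}).
\item It is enough in all games with bounded Borel payoffs on Polish spaces iff all $\Delta^1_2$ sets are Lebesgue measurable (Theorem \ref{thm:borel}). This hypothesis handles all $\Sigma^1_2$ relations as well.
\end{itemize}
Hence the characterization for coanalytic relations is equiconsistent with ZFC and follows from analytic determinacy, which answers both of Zoble's questions. We also show that it consistently holds for all universally measurable relations on Polish spaces. Zoble had refuted this under the Continuum Hypothesis.

The proofs in \cite{Zob26a} first bound the complexity of the set of surviving strategies and then select conjectures measurably. We use no such bound. Instead we compare the elimination, round by round, with an elimination in a forcing extension where the relation has become analytic. The comparison rests on Solovay's method of random reals \cite{Sol70}. Related problems occur in gambling theory: \cite{MPS91} studies how to keep a controlled process in a Borel set forever, and \cite{MPS90} ties the measurability of optimal returns to that of $\Sigma^1_2$ sets.

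\section{Preliminaries}

We work in ZFC. This section fixes notation and states the known results that we use.

\subsection{Operators}

Let $T$ be a monotonic operator on a complete lattice with largest element $\top$. Its iterates are $T^0:=\top$, $T^{\alpha+1}:=T(T^\alpha)$, and $T^\alpha:=\bigcap_{\beta<\alpha}T^\beta$ for limit $\alpha$. An element $G$ with $G\subseteq T(G)$ is a \emph{post-fixpoint}.

\medskip\noindent
\textbf{Tarski's Fixpoint Theorem} \cite{Tar55}. The iterates decrease and stabilize at a fixpoint $T^\infty$, the \emph{outcome} of $T$, which contains every post-fixpoint.

\subsection{Spaces and measures}

A \emph{space} is a completely metrizable topological space. Its \emph{density} is the least size of a dense subset, and it is \emph{Polish} if it is separable. By $\Delta X$ we mean the set of Borel probability measures on $X$ that are concentrated on a closed separable subset, with the weak topology. It is a space, and its density is at most an infinite $\kappa$ if that of $X$ is. Each separable subset of $\Delta X$ lies in $\Delta X_0$ for some closed separable $X_0\subseteq X$. For an arbitrary $A\subseteq X$, the notation $\nu(A)=1$ means that $A$ contains a Borel set of measure one.

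A map between spaces is \emph{measurable} if its restriction to each closed separable subset is Borel and has separable range. A set is an \emph{event} if its trace on each closed separable subset is universally measurable. Thus every computation with countably many measures takes place in Polish spaces. On a discrete space all maps are measurable, all sets are events, and all measures have countable support.

We write $f_*\nu$ for the image of $\nu$ under a measurable $f$. The map $f_*$ is again measurable. The following facts are standard, see \cite[18.1, 21.10, 29.26]{Kec95}.
\begin{description}
\item[(M1)] If $f$ is measurable and $\nu(A)=1$, then $(f_*\nu)(f(A))=1$.
\item[(M2)] If $k:X\to\Delta X'$ is measurable and $A\subseteq X'$ is an event, then $(\int k\,d\nu)(A)=1$ iff $k(x)(A)=1$ for $\nu$-almost all $x$.
\item[(M3)] Let $f:X\to X'$ be a Borel map between Polish spaces and let $A\subseteq X$ be analytic. Then $A$ is an event and $\{\nu\mid\nu(A)=1\}$ is analytic. Moreover, $\sigma(f(A))=1$ iff $\sigma=f_*\nu$ for some $\nu$ with $\nu(A)=1$.
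\end{description}

Let $Q:=[0,1]^{\N}$. Every space of density at most $2^{\aleph_0}$ has a continuous injection into $Q$. Indeed, it embeds in a countable power of the hedgehog with $2^{\aleph_0}$ spines \cite[4.4.9]{Eng89}, and this hedgehog injects continuously into $[0,1]^2$.

\subsection{Set theory}

Let $\lambda$ be the coin-tossing measure on $2^{\N}$. Then $\cov$ is the least number of $\lambda$-null sets that cover $2^{\N}$, and $\aleph_1\le\cov\le2^{\aleph_0}$.

All pointclasses allow real parameters. A subset of a Polish space is $\Sigma^1_2$ if it is a projection of a coanalytic set, and $\Delta^1_2$ if its complement is also $\Sigma^1_2$.

Give an infinite cardinal $\kappa$ the discrete topology. A subset of a space is \emph{$\kappa$-Suslin} if it is empty or a continuous image of $\kappa^{\N}$. This class contains the analytic sets and the closed sets of density at most $\kappa$, and it is closed under unions of $\kappa$ sets. The closed subsets of $\N^{\N}\times\kappa^{\N}$ are the sets $[S]$ of branches of trees $S$ on $\N\times\kappa$. We write $p[S]$ for the projection of $[S]$ to $\N^{\N}$, and $S|c$ for the subtree that uses only ordinals from $c\subseteq\kappa$.

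A \emph{ZFC-model} is a transitive set or class satisfying a sufficiently large finite part of ZFC. Measures, Borel sets and Borel maps on Polish spaces are identified with reals that code them. For $\nu\in N$, a point is \emph{$\nu$-random over} the ZFC-model $N$ if it lies in no $\nu$-null Borel set coded in $N$. We use four results; for the first three see \cite[Chapters 25 and 26]{Jec03}.
\begin{description}
\item[(S1)] (Mostowski) $\Sigma^1_1$ statements are absolute between ZFC-models that contain their parameters.
\item[(S2)] (Shoenfield) Each $\Sigma^1_2$ subset of $\N^{\N}$ equals $p[S]$ for a tree $S$ on $\N\times\aleph_1$ that lies in $L[r]$ for some real $r$.
\item[(S3)] (Solovay) If $z$ is $\nu$-random over $N$, then $N[z]$ is a generic extension of $N$. For each formula $\psi$ with parameters in $N$ there is a Borel set $B$ coded in $N$ such that, for all such $z$, also those in extensions of the universe, $z\in B$ iff $N[z]\models\psi(z)$.
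\item[(S4)] (Ihoda and Shelah \cite{IS89}) All $\Delta^1_2$ sets are Lebesgue measurable iff for every real $r$ some point is $\lambda$-random over $L[r]$.
\end{description}

\subsection{Strategic games}

Fix a game $H=(H_1,\dots,H_n,p_1,\dots,p_n)$ with $n>1$ players. Each strategy set $H_i$ is a non-empty space, and $p_i$ is a real-valued payoff function on $H_1\times\dots\times H_n$. Any game can be put in this form by using the discrete metric. The game is \emph{Polish} if each $H_i$ is.

A \emph{restriction} is a sequence $G=(G_1,\dots,G_n)$ of arbitrary sets $G_i\subseteq H_i$. Restrictions are ordered by componentwise inclusion, and $G_{-i}:=\prod_{j\ne i}G_j$. The elements of $\Delta H_i$ are the \emph{mixed strategies} of player $i$, and those of $\Delta H_{-i}$ are his \emph{conjectures}. The marginal of a conjecture $\mu$ on $H_j$ is $\mu^j$. By (M1), $\mu(G_{-i})=1$ iff $\mu^j(G_j)=1$ for all $j\neq i$.

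\section{Set up}

The notion of rationality of player $i$ is a \emph{property} $\phi_i(s_i,G,\mu)$. It says that $s_i$ is an acceptable choice if he considers the strategies in $G$ possible and holds the conjecture $\mu$. Let $\phi:=(\phi_1,\dots,\phi_n)$ and
\[
Y_i:=H_i\times\Delta H_{-i},\qquad E_i(G):=\{(s_i,\mu)\in Y_i\mid\phi_i(s_i,G,\mu)\}.
\]
We call $\phi_i$ \emph{monotonic} if $G\subseteq G'$ implies $E_i(G)\subseteq E_i(G')$. Two kinds of properties have been studied before.
\begin{itemize}
\item \emph{Qualitative} properties do not depend on $\mu$. These are the properties of \cite{Apt07}. A monotonic example is that no strategy in $H_i$ strictly dominates $s_i$ on $G_{-i}$.
\item \emph{Bayesian} properties do not depend on $G$, so they are monotonic. These are the relations of \cite{Zob26a}. For bounded measurable payoffs the main example is $\br$, which says that $s_i$ maximizes the expected payoff $p_i(\cdot,\mu)$ over $H_i$.
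\end{itemize}

Pure strategies are eliminated by the operator
\[
T_\phi(G)_i:=\{s_i\in G_i\mid\phi_i(s_i,G,\mu)\text{ for some }\mu\text{ with }\mu(G_{-i})=1\}.
\]

Mixed strategies are eliminated by an operator on sequences $M=(M_1,\dots,M_n)$ with $M_i\subseteq\Delta H_i$. Define the restriction $\pure(M)$ by $\pure(M)_i:=\{s_i\mid\delta_{s_i}\in M_i\}$. A measure $\rho\in\Delta Y_i$ determines a mixed strategy for every player: $\rho^i$ is its marginal on $H_i$, and $\rho^j:=\int\mu^j\,d\rho(s_i,\mu)$ for $j\ne i$. We say that $\rho$ \emph{justifies $\sigma\in\Delta H_i$ in $M$} if
\[
\rho^i=\sigma,\qquad\rho\big(E_i(\pure(M))\big)=1,\qquad\rho^j\in M_j\ \text{ for all }j\ne i,
\]
and we put
\[
\hT_\phi(M)_i:=\{\sigma\in M_i\mid\text{some $\rho$ justifies $\sigma$ in $M$}\}.
\]
One should think of $\sigma$ as an opponent's conjecture about player $i$. It is kept if the opponent can extend it to a joint distribution of the strategy of $i$ and a conjecture that explains this strategy. Different strategies in the mixture may be explained by different conjectures.

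If all $\phi_i$ are monotonic, then so are $T_\phi$ and $\hT_\phi$.

\section{Two theorems}

A \emph{belief model} for $H$ consists of a space $\Omega$ of states and, for each player $i$,
\begin{itemize}
\item a measurable map $s_i:\Omega\to H_i$,
\item non-empty sets $P_i(\omega)\subseteq\Omega$ such that $P_i(\omega')=P_i(\omega)$ whenever $\omega'\in P_i(\omega)$,
\item a measurable map $\pi_i:\Omega\to\Delta\Omega$ with $\pi_i(\omega)(P_i(\omega))=1$ for all $\omega$.
\end{itemize}
It is a \emph{knowledge model} if always $\omega\in P_i(\omega)$. The conjecture of player $i$ at $\omega$ is $\mu_i(\omega):=(s_{-i})_*\pi_i(\omega)$. For $F\subseteq\Omega$ let $G_F:=(s_1(F),\dots,s_n(F))$, and let
\[
\RAT(\phi):=\{\omega\mid\phi_i(s_i(\omega),G_{P_i(\omega)},\mu_i(\omega))\text{ for all }i\}.
\]

An event $F$ is \emph{evident} if $P_i(\omega)\subseteq F$ for all $\omega\in F$ and all $i$. Rationality is a \emph{true common belief} at $\omega$ if $\omega\in F\subseteq\RAT(\phi)$ for some evident event $F$. In a knowledge model we then say that it is \emph{common knowledge}. Apart from the measurability of $F$, this is equivalent to the definitions in \cite{Apt07}: if everybody believes $\RAT(\phi)$ throughout an evident set, then its intersection with $\RAT(\phi)$ is evident.

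Let $G_{CB(\phi)}$ be the componentwise union of the restrictions $G_F$, over all belief models and all evident events $F\subseteq\RAT(\phi)$. Define $G_{CK(\phi)}$ in the same way from knowledge models.

We shall build models from sequences of measures. Let $a:Y\to X$ and $b:Y\to\Delta X$ be continuous maps between spaces, and let $E\subseteq Y$. An \emph{$E$-chain from} $x\in X$ is a sequence $\rho_0,\rho_1,\dots$ in $\Delta Y$ such that
\[
a_*\rho_0=\delta_x,\qquad\rho_k(E)=1,\qquad a_*\rho_{k+1}=\int b\,d\rho_k\quad\text{for all }k.
\]
For the game $H$, let $X$ be the disjoint sum of the spaces $H_i$, let $Y$ be that of the spaces $Y_i$, and let $E(G)\subseteq Y$ be the union of the sets $E_i(G)$. For $(s_i,\mu)\in Y_i$ put
\[
a(s_i,\mu):=s_i,\qquad b(s_i,\mu):=\frac1{n-1}\sum_{j\ne i}\mu^j .
\]

\begin{lemma}\label{lem:model}
Let all $\phi_i$ be monotonic. If there is an $E(G)$-chain from every strategy in the restriction $G$, then $G\subseteq G_{CK(\phi)}$.
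\end{lemma}

\begin{proof}
We may assume that $G$ contains a strategy.

\emph{Step 1: a type space for one strategy.} Let $(\rho_k)$ be an $E(G)$-chain from $x$. Put $\rho:=\sum_k2^{-k-1}\rho_k$ and $\sigma:=a_*\rho$. Then
\begin{equation}\label{eq:dom}
\rho(E(G))=1,\qquad\sigma(\{x\})>0,\qquad\int b\,d\rho\le2\sigma .
\end{equation}
Since $\rho$ has separable support, in this step we may replace the $H_j$ by closed separable subsets.

Disintegrate $\rho$ over $a$. This gives a Borel map $q:X\to\Delta Y$ with $\rho=\int q\,d\sigma$. As $a$ is a coordinate projection on each $Y_i$, we can arrange that $a_*q(s)=\delta_s$ for every $s\in X$. For $y=(s_i,\mu)\in Y_i$ define
\[
t_i(y):=\int\bigotimes_{j\ne i}q(s_j)\,d\mu(s_{-i})\in\Delta Y_{-i},\qquad m(y):=\int q\,db(y)\in\Delta Y .
\]
These maps are Borel. Applying $a$ in each coordinate sends $t_i(y)$ to $\mu$, and $m(y)$ is the average of the marginals of $t_i(y)$.

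Suppose $B$ is Borel and $\rho(B)=1$. Then $q(s)(B)=1$ for $\sigma$-almost all $s$. By (\ref{eq:dom}) it follows that $m(y)(B)=1$ for $\rho$-almost all $y$. So choose a Borel set $B_0\subseteq E(G)$ with $\rho(B_0)=1$ and let
\[
B_{k+1}:=\{y\in B_k\mid m(y)(B_k)=1\},\qquad B_\infty:=\bigcap_kB_k .
\]
Then $\rho(B_\infty)=1$, so $x\in a(B_\infty)$. Also $m(y)(B_\infty)=1$ for every $y\in B_\infty$.

Put $\Theta^x_i:=B_\infty\cap Y_i$. We have $t_i(y)(\Theta^x_{-i})=1$ for all $y\in\Theta^x_i$. In particular all these sets are non-empty. Give each of them a Polish topology with the same Borel sets.

\emph{Step 2: the model.} Let $\Theta_i$ be the disjoint sum of the spaces $\Theta_i^x$ over all strategies $x$ in $G$. Define
\[
\Omega:=\prod_i\Theta_i,\qquad s_i(\omega):=a(\omega_i),\qquad\pi_i(\omega):=\delta_{\omega_i}\otimes t_i(\omega_i),\qquad P_i(\omega):=\Omega .
\]
A separable subset of $\Theta_i$ meets only countably many summands, so $s_i$ and $\pi_i$ are measurable. In this knowledge model $G\subseteq G_\Omega$, and $(s_i(\omega),\mu_i(\omega))\in E_i(G)$ for all $\omega$ and $i$. Monotonicity gives $\RAT(\phi)=\Omega$. As $\Omega$ is evident, $G\subseteq G_{CK(\phi)}$.
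\end{proof}

As in \cite{Apt07}, we have not required that players know their own choices. Suppose that no $\phi_i$ depends on the component $G_i$, which is so in the examples above. Then Step 2 also works with $P_i(\omega):=\{\omega'\mid\omega'_i=\omega_i\}$. For such properties our results therefore remain true if each player must know his own strategy and beliefs.

\begin{theorem}\label{thm:mixed}
If all $\phi_i$ are monotonic, then
\[
G_{CK(\phi)}=G_{CB(\phi)}=\pure(\hT_\phi^\infty)\subseteq T_\phi^\infty .
\]
\end{theorem}

\begin{proof}
Knowledge models are belief models, so $G_{CK(\phi)}\subseteq G_{CB(\phi)}$. Three more inclusions are needed. For the first two, fix a belief model and an evident event $F\subseteq\RAT(\phi)$. For $\omega\in F$ we have $P_i(\omega)\subseteq F$. Together with monotonicity this gives
\begin{equation}\label{eq:F}
\pi_i(\omega)(F)=1\quad\text{and}\quad(s_i(\omega),\mu_i(\omega))\in E_i(G_F)\qquad\text{for all }\omega\in F .
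\end{equation}

\medskip\noindent
(i) $G_{CB(\phi)}\subseteq T^\infty_\phi$.

By (\ref{eq:F}) and (M1), $\mu_i(\omega)((G_F)_{-i})=1$ for $\omega\in F$. So $G_F$ is a post-fixpoint of $T_\phi$.

\medskip\noindent
(ii) $G_{CB(\phi)}\subseteq\pure(\hT^\infty_\phi)$.

Let $M_i:=\{(s_i)_*\nu\mid\nu\in\Delta\Omega,\ \nu(F)=1\}$. Then $\pure(M)=G_F$. Given $i$ and $\nu$ with $\nu(F)=1$, put
\[
\rho:=(s_i,\mu_i)_*\nu,\qquad\nu':=\int\pi_i\,d\nu .
\]
By (\ref{eq:F}) and (M1) we have $\rho(E_i(G_F))=1$. By (\ref{eq:F}) and (M2) we have $\nu'(F)=1$, so $\rho^j=(s_j)_*\nu'\in M_j$ for $j\ne i$. Hence $\rho$ justifies $(s_i)_*\nu$ in $M$. Thus $M$ is a post-fixpoint of $\hT_\phi$, and $G_F\subseteq\pure(\hT_\phi^\infty)$.

\medskip\noindent
(iii) $\pure(\hT^\infty_\phi)\subseteq G_{CK(\phi)}$.

Let $M:=\hT_\phi^\infty$ and $G:=\pure(M)$. Let $K\subseteq\Delta X$ be the set of finite convex combinations of elements of $M_1\cup\dots\cup M_n$. Each of these elements is justified in $M$, since $M$ is a fixpoint. Given $\sigma\in K$, take the corresponding combination $\rho\in\Delta Y$ of justifying measures. It satisfies $a_*\rho=\sigma$, $\rho(E(G))=1$ and $\int b\,d\rho\in K$. Repeating this step, starting with $\delta_x$, yields an $E(G)$-chain from any strategy $x$ in $G$. Now apply Lemma \ref{lem:model}.
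\end{proof}

\begin{note}\label{note:discrete}
If all $H_i$ are discrete and all $\phi_i$ are monotonic, then $\pure(\hT^\infty_\phi)=T^\infty_\phi$.
\end{note}

\begin{proof}
Let $G:=T_\phi^\infty$ and $M_i:=\{\sigma\mid\sigma(G_i)=1\}$, so that $\pure(M)=G$. For $s\in G_i$ choose $\mu_s$ with $\mu_s(G_{-i})=1$ and $\phi_i(s,G,\mu_s)$. Each $\sigma\in M_i$ is justified in $M$ by its image under $s\mapsto(s,\mu_s)$. So $M\subseteq\hT_\phi^\infty$. The other inclusion is part of Theorem \ref{thm:mixed}.
\end{proof}

This gives Theorem 1 of \cite{Apt07}, with the model allowed to vary as in \cite{AZ10}. Indeed, each model considered there becomes one of ours if we make it discrete and let $\pi_i(\omega)$ be a point mass in $P_i(\omega)$. Conversely, for qualitative properties the probabilities can be forgotten. Finally, for such properties $T_\phi$ agrees with Apt's operator on restrictions without empty components, so the two outcomes contain the same joint strategies.

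We shall see in Section \ref{sec:cons} that the inclusion in Theorem \ref{thm:mixed} can be strict. The second theorem gives conditions for equality.

\begin{theorem}\label{thm:pure}
Let all $\phi_i$ be monotonic, and assume one of the following.
\begin{enumerate}
\item[(a)] For some infinite $\kappa<\cov$, each $H_i$ has density at most $\kappa$ and each set $E_i(G)$ is $\kappa$-Suslin.
\item[(b)] The game is Polish, each set $E_i(G)$ is $\Sigma^1_2$, and all $\Delta^1_2$ sets are Lebesgue measurable.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
G_{CK(\phi)}=G_{CB(\phi)}=T^\infty_\phi .
\end{equation}
\end{theorem}

The dependence of $E_i(G)$ on $G$ need not be definable. The proof uses two lemmas on chains. For arbitrary $X,Y,a,b,E$ as in the definition of a chain, define a monotonic operator on the subsets of $X$ by
\[
D_E(A):=\{a(y)\mid y\in E,\ b(y)(A)=1\}.
\]
Let $W$ be a countable linear order. A \emph{$W$-system in $E$ from} $\sigma\in\Delta X$ is a family of measures $\rho_v\in\Delta Y$, indexed by the non-empty finite strictly decreasing sequences $v$ in $W$, such that
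\[
a_*\rho_{(w)}=\sigma,\qquad\rho_v(E)=1,\qquad a_*\rho_{v^\frown w}=\int b\,d\rho_v
\]
for all indices of these forms.

The first lemma handles analytic sets. That case is essentially known, see \cite[Theorem 9]{Zob26a} and \cite{MPS91}. We prove it because we need the description of the individual rounds in part (i).

\begin{lemma}\label{lem:analytic}
Let $X$ and $Y$ be Polish and let $E$ be analytic.
\begin{enumerate}
\item[(i)] For countable $\alpha$ the set $D_E^\alpha$ is analytic, and $\sigma(D_E^\alpha)=1$ iff there is an $\alpha$-system in $E$ from $\sigma$.
\item[(ii)] If $x\in D^\alpha_E$ for all countable $\alpha$, then there is an $E$-chain from $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $\alpha$. For $\beta<\alpha$ the set $A_\beta:=\{y\in E\mid b(y)(D_E^\beta)=1\}$ is analytic by (M3). Hence so is $D_E^\alpha=\bigcap_{\beta<\alpha}a(A_\beta)$, where the empty intersection is $X$.

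To give an $\alpha$-system from $\sigma$ is to give, for each $\beta<\alpha$, a measure $\rho$ with $\rho(E)=1$ and $a_*\rho=\sigma$, together with a $\beta$-system from $\int b\,d\rho$. By the induction hypothesis and (M2), such a $\beta$-system exists iff $\rho(A_\beta)=1$. By (M3), a suitable $\rho$ exists iff $\sigma(a(A_\beta))=1$. This holds for all $\beta<\alpha$ iff $\sigma(D^\alpha_E)=1$.

(ii) Consider the set of linear orders $W$ on $\N$ for which there is a $W$-system in $E$ from $\delta_x$. It is analytic by (M3), and it contains all well-orders by (i). The set of well-orders is not analytic \cite[32.B]{Kec95}. So there is a $W$-system from $\delta_x$ for some $W$ with an infinite decreasing sequence $w_0,w_1,\dots$. The measures $\rho_{(w_0,\dots,w_k)}$ form a chain.
\end{proof}

The next lemma is the main step. It assumes nothing about the complexity of $J$.

\begin{lemma}\label{lem:key}
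Let $a:\N^{\N}\to Q$ and $b:\N^{\N}\to\Delta Q$ be continuous, and let $S$ be a tree on $\N\times\kappa$ for an infinite cardinal $\kappa$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\kappa<\cov$.
\item[(b)] $\kappa=\aleph_1$, $S\in L[r]$ for a real $r$, and all $\Delta^1_2$ sets are Lebesgue measurable.
\end{enumerate}
If $x\in J\subseteq D_{p[S]}(J)$, then for some countable $c\subseteq\kappa$ there is a $p[S|c]$-chain from $x$.
\end{lemma}

\begin{proof}
Write $V$ for the universe, and $\mathrm{Col}(\gamma)$ for the forcing by finite sequences that makes the ordinal $\gamma$ countable.

\emph{Step 1: small ZFC-models.} We claim that for all $\nu\in\Delta Q$ and $\alpha<\kappa^+$ there is a ZFC-model $N$ such that
\begin{itemize}
\item $N$ contains $S,\kappa,a,b,\nu,\alpha$ and has at most $\kappa$ reals,
\item every Borel set $C$ with $\nu(C)>0$ contains a point that is $\nu$-random over $N$.
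\end{itemize}
For such a set $C$, fix a Borel map $f:2^{\N}\to C$ that sends $\lambda$ to the normalized restriction of $\nu$ to $C$. Preimages of $\nu$-null sets under $f$ are $\lambda$-null.

In case (a), take an elementary submodel of size $\kappa$ of a suitable rank initial segment of $V$. Let it contain the listed objects and all ordinals up to $\max(\kappa,\alpha)$, and let $N$ be its transitive collapse. The collapse fixes the listed objects. At most $\kappa$ Borel $\nu$-null sets are coded in $N$, so some $u\in2^{\N}$ avoids all their preimages. Then $f(u)\in C$ is $\nu$-random over $N$.

In case (b), take $N:=L[r,a,b,\nu]$, which has at most $\aleph_1$ reals. By (S4) some $u$ is $\lambda$-random over $L[r,a,b,\nu,f]$. Again $f(u)$ is $\nu$-random over $N$.

\emph{Step 2: absoluteness.} For $z\in Q$ let $\chi(z,\alpha)$ be the statement that there is an $\alpha$-system in $p[S]$ from $\delta_z$. Suppose that $N_1\subseteq N_2$ are ZFC-models containing the parameters, and that $\kappa$ and $\alpha$ are countable in $N_1$. Then $N_1$ and $N_2$ agree about $\chi(z,\alpha)$.

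Indeed, in both of them $[S]$ is Polish. By (M3), the measures concentrated on $p[S]$ are the projections of the measures on $[S]$. So $\chi(z,\alpha)$ asserts that some countable family of measures on $[S]$ satisfies countably many equations. After enumerating $\kappa$ and $\alpha$ in $N_1$, this is a $\Sigma^1_1$ statement about a real of $N_1$, and (S1) applies. For the same reason $N_1$ and $N_2$ agree about the existence of a $p[S]$-chain from $z$.

\emph{Step 3: comparison with a generic extension.} Let $g$ be $\mathrm{Col}(\kappa)$-generic over $V$. In $V[g]$ the set $p[S]$ is analytic, and the countable ordinals are those below the $\kappa^+$ of $V$. Let $\widetilde D^\alpha$ be the iterates of $D_{p[S]}$ computed in $V[g]$. We show by induction that
\begin{equation}\label{eq:compare}
J\subseteq\widetilde D^\alpha\qquad\text{for all }\alpha<\kappa^+ .
\end{equation}
Only the successor step needs an argument. Assume $J\subseteq\widetilde D^\alpha$ and let $x'\in J$. In $V$ choose $y\in p[S]$ with $a(y)=x'$ such that $\nu:=b(y)$ satisfies $\nu(J)=1$. Take $N$ from Step 1 for $\nu$ and $\alpha$, and let $\gamma:=\max(\kappa,\alpha)$. Let $\psi(z)$ say that $\mathrm{Col}(\gamma)$ forces $\chi(z,\alpha)$.

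Consider a point $z\in V[g]$ that is $\nu$-random over $N$. If $h$ is $\mathrm{Col}(\gamma)$-generic over $V[g]$, then it is also generic over $N[z]$. Lemma \ref{lem:analytic}(i), applied in $V[g]$, and two uses of Step 2 give
\begin{align*}
z\in\widetilde D^\alpha&\iff V[g]\models\chi(z,\alpha)\\
&\iff V[g][h]\models\chi(z,\alpha)\iff N[z][h]\models\chi(z,\alpha).
\end{align*}
We can choose $h$ to contain any given condition. Hence $z\in\widetilde D^\alpha$ iff $N[z]\models\psi(z)$. By (S3) there is a Borel set $B$ coded in $N$ such that
\begin{equation}\label{eq:B}
z\in\widetilde D^\alpha\iff z\in B\qquad\text{for all $z\in V[g]$ that are $\nu$-random over $N$.}
\end{equation}

Suppose $\nu(B)<1$. Then in $V$ the set $J\setminus B$ contains a Borel set of positive measure. By Step 1 it contains a point $z$ that is $\nu$-random over $N$. The induction hypothesis gives $z\in\widetilde D^\alpha$, contradicting (\ref{eq:B}).

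So $\nu(B)=1$, and this remains true in $V[g]$. There $N$ has only countably many reals, so $\nu$-almost every point is $\nu$-random over $N$. By (\ref{eq:B}), $\nu(\widetilde D^\alpha)=1$ in $V[g]$. Thus $y$ witnesses $x'\in\widetilde D^{\alpha+1}$, and (\ref{eq:compare}) follows.

\emph{Step 4: return to $V$.} By (\ref{eq:compare}) and Lemma \ref{lem:analytic}(ii), $\mathrm{Col}(\kappa)$ forces that there is a $p[S]$-chain from $x$. Take a rank initial segment of $V$ that is a ZFC-model and reflects this fact. Let $N_0$ be a countable elementary submodel of it containing $S,\kappa,a,b,x$, and put $c:=N_0\cap\kappa$.

The transitive collapse $\bar N$ of $N_0$ fixes $a,b,x$. It sends $\kappa$ to an ordinal $\bar\kappa$, and $S$ to a tree $\bar S$ that is $S|c$ with its ordinals renamed. As $\bar N$ is countable, some $\bar g\in V$ is $\mathrm{Col}(\bar\kappa)$-generic over it. In $\bar N[\bar g]$ there is a $p[\bar S]$-chain from $x$. By Step 2, applied to $\bar S$, there is one in $V$. Finally, $p[\bar S]=p[S|c]$.
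\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
Let $X,Y,a,b$ be the spaces and maps associated with $H$. Put $G:=T_\phi^\infty$ and $E:=E(G)$, and let $J\subseteq X$ be the set of strategies in $G$. Since $G$ is a fixpoint, $J\subseteq D_E(J)$. By Theorem \ref{thm:mixed} and Lemma \ref{lem:model} it suffices to find an $E$-chain from each $x\in J$. We may assume that $J$, and hence $E$, is non-empty.

Fix a continuous injection $\iota:X\to Q$. We first find $a',b',S$ that satisfy the assumptions of Lemma \ref{lem:key}, and a continuous surjection $e:[S]\to E$, such that for all $(u,w)\in[S]$
\begin{equation}\label{eq:e}
a'(u)=\iota(a(e(u,w))),\qquad b'(u)=\iota_*b(e(u,w)).
\end{equation}

In case (a), take continuous surjections $e_0:\kappa^{\N}\to E$ and $(a',b'):\N^{\N}\to Q\times\Delta Q$. Put $e(u,w):=e_0(w)$, and let $[S]$ be the closed set of pairs that satisfy (\ref{eq:e}).

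In case (b), take a continuous surjection $e_0:\N^{\N}\to Y$. Let $S$ be given by (S2) for the set $e_0^{-1}(E)$. Put $e(u,w):=e_0(u)$, $a':=\iota\circ a\circ e_0$ and $b':=\iota_*\circ b\circ e_0$.

In both cases (\ref{eq:e}) and (M1) give $\iota(J)\subseteq D_{p[S]}(\iota(J))$, where the operator is formed with $a'$ and $b'$. Let $x\in J$. Lemma \ref{lem:key} provides a countable $c$ and a $p[S|c]$-chain $(\rho'_k)$ from $\iota(x)$. By (M3), each $\rho'_k$ is the projection of a measure on the Polish space $[S|c]$. Let $\rho_k$ be the image of that measure under $e$. Then $\rho_k(E)=1$, and by (\ref{eq:e})
\[
\iota_*a_*\rho_k=a'_*\rho'_k,\qquad\iota_*\int b\,d\rho_k=\int b'\,d\rho'_k .
\]
On each closed separable subset of $X$ the map $\iota$ is a Borel isomorphism onto its image. So $\iota_*$ is injective on $\Delta X$, and $(\rho_k)$ is an $E$-chain from $x$.
\end{proof}

\section{\dots\ and their consequences}\label{sec:cons}

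We now turn to best responses. The first lemma shows where Theorem \ref{thm:pure} applies.

\begin{lemma}\label{lem:br}
For the property $\br$, the sets $E_i(G)$ are closed if the payoffs are bounded and continuous. They are coanalytic if the game is Polish and the payoffs are bounded and Borel.
\end{lemma}

\begin{proof}
The map $(s_i,\mu)\mapsto p_i(s_i,\mu)$ is continuous in the first case and Borel in the second. The set $E_i(G)$ is defined by $\forall s_i'\ p_i(s_i,\mu)\ge p_i(s'_i,\mu)$.
\end{proof}

A single construction shows that both set-theoretic hypotheses of Theorem \ref{thm:pure} are needed.

\begin{lemma}\label{lem:game}
Let $Z$ be a space, $f:Z\to2^{\N}$ a continuous map, and $C\subseteq Z\times\N^{\N}$ a closed set. Let $Z^*$ be the complement of the projection of $C$ to $Z$. Assume that
\begin{enumerate}
\item[(1)] $f(Z^*)=2^{\N}$,
\item[(2)] no $\nu\in\Delta Z$ satisfies both $\nu(Z^*)=1$ and $f_*\nu=\lambda$.
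\end{enumerate}
Then there is a two-player game in which $T^1_{\br}=T^\infty_{\br}$ has non-empty components, while $G_{CB(\br)}$ is empty. Its strategy spaces have the density of $Z$. Its payoffs are bounded and upper semicontinuous, and they are continuous if $C=\emptyset$.
\end{lemma}

\begin{proof}
Write $d$ for compatible metrics on $Z$ and $2^{\N}$ bounded by $1$. Let $\hat Z=\{\hat z\mid z\in Z\}$ be a copy of $Z$. The \emph{main} strategies of player 1 are a point $o$ and the elements of $Z$. Those of player 2 are the elements $u$ of $2^{\N}$ and the elements of $\hat Z$. Listing each player's own strategy first, let
\begin{align*}
p_1(o,u)&:=0,&p_1(z',\hat z)&:=-d(z',z),\\
p_2(\hat z,o)&:=0,&p_2(u,z)&:=-d(u,f(z)).
\end{align*}
In all other cases a main strategy pays $-1$.

Each player also has \emph{tests}, which are functions of the opponent's strategy. The only test of player 2 is the zero function. Player 1 has two families of tests.
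\begin{itemize}
\item For each finite binary string $v$, with cylinder $[v]$, there is a test equal to $1_{[v]}-\lambda([v])$ on $2^{\N}$ and to $0$ elsewhere. The empty string gives the zero function.
\item For each $w\in\N^{\N}$ there is a test equal to $1$ at the points $\hat z$ with $(z,w)\in C$ and to $0$ elsewhere.
\end{itemize}
For each of his tests $\tau$ and each integer $k\ge1$, a player has an \emph{auxiliary} strategy with payoff $\tau-1/k$. The strategy spaces are the disjoint sums of these pieces, where $v$ and $k$ are discrete and $\N^{\N}$ has its usual topology. The claims about density and continuity are then immediate.

An auxiliary strategy is never a best response, because increasing $k$ improves it. Main strategies pay at most $0$, and both players have the zero test. So a main strategy is a best response to $\mu$ iff its expected payoff is $0$ and no test has positive expectation. It follows that
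\begin{itemize}
\item $o$ is a best response to $\mu$ iff $\mu=\lambda$,
\item $u$ is a best response to $\mu$ iff $\mu(f^{-1}(u))=1$,
\item $z$ is a best response to $\mu$ iff $\mu=\delta_{\hat z}$ and $z\in Z^*$,
\item $\hat z$ is a best response to $\mu$ iff $\mu=\delta_o$.
\end{itemize}
By (1), we have $T^1_{\br}=(\{o\}\cup Z^*,\ 2^{\N}\cup\hat Z)$, and this restriction is a fixpoint.

Now let $M:=\hT^\infty_{\br}$. By (M1), every element of $M_1$ is concentrated on $\{o\}\cup Z^*$. Suppose that $\rho\in\Delta Y_2$ justifies $\lambda$ in $M$. Then $\mu(f^{-1}(u))=1$ for $\rho$-almost all $(u,\mu)$. So $\rho^1(Z)=1$ and $f_*\rho^1=\lambda$. Since $\rho^1\in M_1$, also $\rho^1(Z^*)=1$, contrary to (2).

Hence $\lambda\notin M_2$. The list of best responses now gives, in turn, $\delta_o\notin M_1$, $\delta_{\hat z}\notin M_2$ and $\delta_z\notin M_1$ for all $z$. So $\pure(M)_1$ is empty. By Theorem \ref{thm:mixed}, rationality is not a true common belief at any state of any model.
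\end{proof}

\begin{theorem}\label{thm:cont}
For an infinite cardinal $\kappa$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa<\cov$.
\item[(ii)] The equalities (\ref{eq:main}) hold for $\br$ in every game with bounded continuous payoffs whose strategy spaces have density at most $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:br} and Theorem \ref{thm:pure}(a), (i) implies (ii).

If (i) fails, cover $2^{\N}$ by at most $\kappa$ null $G_\delta$ sets. Each of them is Polish. Let $Z$ be their disjoint sum, let $f$ be the inclusion on each summand, and let $C:=\emptyset$. A measure $\nu\in\Delta Z$ is concentrated on countably many summands, so $f_*\nu$ is concentrated on a $\lambda$-null set. Thus Lemma \ref{lem:game} applies and (ii) fails.
\end{proof}

The case $\kappa=\aleph_0$ corresponds to Arieli's theorem \cite{Ari10}. The case $\kappa=2^{\aleph_0}$ shows, in ZFC, that the inclusion in Theorem \ref{thm:mixed} can be strict.

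\begin{theorem}\label{thm:borel}
The following are equivalent.
\begin{enumerate}
\item[(i)] All $\Delta^1_2$ sets are Lebesgue measurable.
\item[(ii)] The equalities (\ref{eq:main}) hold in every Polish game for all monotonic properties whose sets $E_i(G)$ are $\Sigma^1_2$.
\item[(iii)] The equalities (\ref{eq:main}) hold for $\br$ in every Polish game with bounded Borel payoffs.
\item[(iv)] In every two-player Polish game with bounded upper semicontinuous payoffs in which $T^1_{\br}=T^\infty_{\br}$ is non-empty, $G_{CB(\br)}$ is non-empty.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:pure}(b) shows that (i) implies (ii), and Lemma \ref{lem:br} that (ii) implies (iii). Clearly (iii) implies (iv).

Suppose that $A_0\subseteq2^{\N}$ is $\Delta^1_2$ and not $\lambda$-measurable, and let $A_1$ be its complement. Let $Z:=2^{\N}\times\{0,1\}\times\N^{\N}$, with $f$ the first projection. Choose a coanalytic $Z^*\subseteq Z$ such that $u\in A_k$ iff $(u,k,w)\in Z^*$ for some $w$. The complement of $Z^*$ is the projection of a closed set $C\subseteq Z\times\N^{\N}$, and condition (1) of Lemma \ref{lem:game} holds.

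If (2) failed, some Borel set $B\subseteq Z^*$ would satisfy $\lambda(f(B))=1$. But $f(B)$ is the union of an analytic subset of $A_0$ and an analytic subset of $A_1$, so $A_0$ would be measurable. Hence Lemma \ref{lem:game} applies and (iv) fails.
\end{proof}

The use of $A_0$ and $Z^*$ in this proof is taken from \cite[Theorem B]{Zob26b}, which concerns abstract relations. Lemma \ref{lem:game} realizes the obstruction by payoffs. Semicontinuous functions are of Baire class one. So $\sigma$-compactness cannot be dropped, in ZFC, from the result on such payoffs in \cite[Theorem C]{Zob26a}.

It remains to relate our models to those in which Zoble posed his questions. Consider a two-player Polish game with Bayesian properties given by sets $E_1,E_2$. The universal type structure \cite{BD93} has Polish type spaces $\Theta^*_i$ and belief maps $t_i^*:\Theta_i^*\to\Delta(H_j\times\Theta_j^*)$, where $j\ne i$. Let $R^1_i$ consist of the pairs $(s_i,\theta)$ such that $s_i$ and the marginal of $t_i^*(\theta)$ on $H_j$ form a pair in $E_i$. Put
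\[
R_i^{k+1}:=\{(s_i,\theta)\in R_i^k\mid t_i^*(\theta)(R_j^k)=1\},\qquad R_i:=\bigcap_kR_i^k .
\]
The \emph{Epistemic Representation Principle} of \cite{Zob26b} for $E_1,E_2$ says that the projections of the sets $R_i$ to $H_i$ form the restriction $T^\infty_\phi$.

\begin{note}\label{note:types}
If $E_1$ and $E_2$ are universally measurable, then these projections form $G_{CB(\phi)}$.
\end{note}

\begin{proof}
Take $\Omega:=\prod_i(H_i\times\Theta_i^*)$, and for $\omega_i=(s_i,\theta)$ let $\pi_i(\omega):=\delta_{\omega_i}\otimes t_i^*(\theta)$. The set $F:=R_1\times R_2$ is universally measurable by \cite[Proposition 7.46]{BS78}. It satisfies (\ref{eq:F}), which is all that part (ii) of the proof of Theorem \ref{thm:mixed} uses. Also $R_1$ is empty iff $R_2$ is. So the projections form $G_F$, which is contained in $G_{CB(\phi)}$.

Conversely, by part (iii) of that proof there is a chain from each strategy $x$ in $G_{CB(\phi)}$. Step 1 of Lemma \ref{lem:model} gives Polish type spaces $\Theta^x_i$ with Borel belief maps $t_i$. Sending each type to its hierarchy of beliefs gives Borel maps $h_i:\Theta_i^x\to\Theta_i^*$ with $t_i^*(h_i(y))=(a,h_j)_*t_i(y)$, see \cite{BD93,HS98}. By induction on $k$ and (M1), all pairs $(a(y),h_i(y))$ lie in $R_i^k$. One of them has first coordinate $x$.
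\end{proof}

\begin{corollary}
The Epistemic Representation Principle for coanalytic relations holds iff all $\Delta^1_2$ sets are Lebesgue measurable. In particular, it is equiconsistent with ZFC and follows from analytic determinacy.
\end{corollary}

\begin{proof}
The equivalence follows from Theorem \ref{thm:borel}, Lemma \ref{lem:br} and Note \ref{note:types}. All $\Sigma^1_2$ sets are measurable under analytic determinacy, and also under Martin's Axiom with $2^{\aleph_0}>\aleph_1$. The latter is consistent relative to ZFC, see \cite{Jec03,Kec95}.
\end{proof}

Finally, Theorem \ref{thm:pure}(a) reaches properties that need not be definable at all.

\begin{corollary}
If ZFC is consistent, then it does not decide the following statement: the equalities (\ref{eq:main}) hold in every Polish game for all monotonic properties whose sets $E_i(G)$ are universally measurable.
\end{corollary}

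\begin{proof}
In $L$ there is a non-measurable $\Delta^1_2$ set, so the statement fails by Theorem \ref{thm:borel} and Lemma \ref{lem:br}. After adding $\aleph_2$ random reals to $L$ we have $\cov=\aleph_2$, and every universally measurable set is a union of $\aleph_1$ Borel sets \cite{LNS10}. There Theorem \ref{thm:pure}(a) applies with $\kappa=\aleph_1$.
\end{proof}

The same extension of $L$ is used in \cite[Proposition 2.5]{Zob26c} to uniformize universally measurable relations almost everywhere. By Note \ref{note:types}, the Epistemic Representation Principle holds there for all universally measurable relations. So the counterexample that \cite[Theorem C]{Zob26b} obtains from the Continuum Hypothesis cannot be obtained in ZFC alone.

\begin{thebibliography}{Zob26a}

\bibitem[Apt07]{Apt07} K.~R. Apt. Epistemic analysis of strategic games with arbitrary strategy sets. In \emph{Proceedings of TARK XI}, 2007. arXiv:0706.1001.

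\bibitem[AZ10]{AZ10} K.~R. Apt and J.~A. Zvesper. The role of monotonicity in the epistemic analysis of strategic games. \emph{Games} 1:381--394, 2010.

\bibitem[Ari10]{Ari10} I. Arieli. Rationalizability in continuous games. \emph{Journal of Mathematical Economics} 46:912--924, 2010.

\bibitem[Ber84]{Ber84} B.~D. Bernheim. Rationalizable strategic behavior. \emph{Econometrica} 52:1007--1028, 1984.

\bibitem[BS78]{BS78} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem[BD87]{BD87} A. Brandenburger and E. Dekel. Rationalizability and correlated equilibria. \emph{Econometrica} 55:1391--1402, 1987.

\bibitem[BD93]{BD93} A. Brandenburger and E. Dekel. Hierarchies of beliefs and common knowledge. \emph{Journal of Economic Theory} 59:189--198, 1993.

\bibitem[CLL07]{CLL07} Y.-C. Chen, N.~V. Long and X. Luo. Iterated strict dominance in general games. \emph{Games and Economic Behavior} 61:299--315, 2007.

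\bibitem[CLQ16]{CLQ16} Y.-C. Chen, X. Luo and C. Qu. Rationalizability in general situations. \emph{Economic Theory} 61:147--167, 2016.

\bibitem[Eng89]{Eng89} R. Engelking. \emph{General Topology}. Heldermann, 1989.

\bibitem[HS98]{HS98} A. Heifetz and D. Samet. Topology-free typology of beliefs. \emph{Journal of Economic Theory} 82:324--341, 1998.

\bibitem[IS89]{IS89} J.~I. Ihoda and S. Shelah. $\Delta^1_2$-sets of reals. \emph{Annals of Pure and Applied Logic} 42:207--223, 1989.

\bibitem[Jec03]{Jec03} T. Jech. \emph{Set Theory}, third edition. Springer, 2003.

\bibitem[Kec95]{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[LNS10]{LNS10} P. Larson, I. Neeman and S. Shelah. Universally measurable sets in generic extensions. \emph{Fundamenta Mathematicae} 208:173--192, 2010.

\bibitem[Lip94]{Lip94} B.~L. Lipman. A note on the implications of common knowledge of rationality. \emph{Games and Economic Behavior} 6:114--129, 1994.

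\bibitem[MPS90]{MPS90} A. Maitra, R. Purves and W. Sudderth. Leavable gambling problems with unbounded utilities. \emph{Transactions of the AMS} 320:543--567, 1990.

\bibitem[MPS91]{MPS91} A. Maitra, R. Purves and W. Sudderth. A Borel measurable version of K\"onig's lemma for random paths. \emph{Annals of Probability} 19:423--451, 1991.

\bibitem[Pea84]{Pea84} D.~G. Pearce. Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52:1029--1050, 1984.

\bibitem[Sol70]{Sol70} R.~M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Annals of Mathematics} 92:1--56, 1970.

\bibitem[TW88]{TW88} T.~C.-C. Tan and S.~R.~C. Werlang. The Bayesian foundations of solution concepts of games. \emph{Journal of Economic Theory} 45:370--391, 1988.

\bibitem[Tar55]{Tar55} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics} 5:285--309, 1955.

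\bibitem[Zob26a]{Zob26a} S. Zoble. Determinacy and epistemic game theory. arXiv:2612.41107, 2026.

\bibitem[Zob26b]{Zob26b} S. Zoble. The Epistemic Representation Principle. arXiv:2612.41186, 2026.

\bibitem[Zob26c]{Zob26c} S. Zoble. Universally measurable sets and correlated equilibria. arXiv:2611.13335, 2026.

\end{thebibliography}

\end{document}
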